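\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bR{\mathbb{R}}
\newcommand\sH{\mathcal{H}}
\newcommand\sT{\mathcal{T}}
\newcommand\sC{\mathcal{C}}
\newcommand\sA{\mathcal{A}}
\newcommand\conv{\mathrm{conv}}
\newcommand\dnec{\delta_\Sigma^{\mathtt{nec}}}
\newcommand\dsuff{\delta_\Sigma^{\mathtt{suff}}}
\newcommand\dsharp{\delta_\Sigma^{\mathtt{sharp}}}

\title{A short proof of the optimality of the $\ell^1$-norm\\
and the nuclear norm for low-dimensional recovery}
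\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of a convex regularizer for the recovery of sparse vectors and low-rank matrices. Traonmilin, Gribonval and Vaiter proved that the $\ell^1$-norm and the nuclear norm are optimal for two compliance measures built on the restricted isometry property (RIP), and computed the optimal values. We give a short proof of their full result. It rests on one observation: every descent direction of the $\ell^1$-norm is, up to a signed permutation, a descent direction of any given convex function. Vectors and matrices are treated together, and no reduction to atomic norms is needed. The observation also shows that the $\ell^1$-norm maximizes the sharp RIP constant. We then use the same estimates to rederive the optimal weights for sparsity in levels and for sparse plus low-rank models.

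\smallskip\noindent\emph{Keywords:} convex regularization, sparse recovery, low-rank recovery, restricted isometry property, majorization.
\end{abstract}

\section{Introduction}

Let $\sH$ be a Euclidean space and let $x_0$ be an unknown element of a model set $\Sigma\subset\sH$, observed through linear measurements $y=Mx_0$. Given a regularizer $R:\sH\to\bR$, one estimates $x_0$ by
\begin{equation}\label{eq:min}
x^*\in\arg\min_{Mx=y}R(x).
\end{equation}
The usual choice, which we denote $R^\star$, is the $\ell^1$-norm for sparse vectors and the nuclear norm for low-rank matrices.

Traonmilin, Gribonval and Vaiter \cite{TGV} compare regularizers through \emph{compliance measures}, which quantify how little must be asked of $M$ for \eqref{eq:min} to succeed. Their main result \cite[Sections 3.2 and 3.3]{TGV} concerns two such measures, $\dnec$ and $\dsuff$, recalled in Definition~\ref{def:comp}. Let $\sC$ be the class of coercive continuous convex functions and let $1\le k<n/2$. For $k$-sparse vectors in $\bR^n$, and for symmetric $n\times n$ matrices of rank at most $k$, it reads
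\begin{align}
\sup_{R\in\sC}\dnec(R)&=\dnec(R^\star)=\frac1{1+2B^\star_{k,n}},
\qquad B^\star_{k,n}:=\max_{1\le L\le n-2k}\frac{L/k}{(1+L/k)^2+1},\label{eq:main1}\\
\sup_{R\in\sC}\dsuff(R)&=\dsuff(R^\star)=\frac1{\sqrt2}.\label{eq:main2}
\end{align}
It comes with a uniqueness statement for $1$-sparse vectors. The proof in \cite{TGV} uses separate estimates for each measure and each model. We ask: \textbf{is there one property of $R^\star$ that explains all these optimality results?} We show that there is, and that it can be proved in a few lines.

\subsection{Related works}

\paragraph{Optimal regularizers.}
Optimality of the $\ell^1$-norm was proved among weighted $\ell^1$-norms in \cite{TV} and announced among atomic norms in \cite{TVG}. The only proof of \eqref{eq:main1}--\eqref{eq:main2} that we know of is that of \cite{TGV}. We borrow an idea from it: its authors select the $k$-sparse sign vector on which $R$ is largest, and bound $R$ on other sign vectors by averaging. We make this selection in the orbit of an arbitrary sparse vector. For weighted $\ell^1$-norms, a related permutation of coordinates appears in \cite[Lemma 5.1]{TV}.

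\paragraph{RIP constants.}
The constant $B^\star_{k,n}$ and the vectors attaining it go back to Davies and Gribonval \cite{DG}. Cai and Zhang \cite{CZ} proved that a RIP constant below $1/\sqrt2$ ensures recovery with $R^\star$. Building on their work, Traonmilin and Gribonval \cite{TG} introduced $\dsuff$ and proved $\dsuff(R^\star)\ge1/\sqrt2$. We reprove the bounds we need, using the test vectors of these works.

\paragraph{Majorization and singular values.}
Lemma~\ref{lem:hull} is a special case of the classical description of weak majorization by convex hulls \cite{MOA}, and is close to the polytope lemma \cite[Lemma 1.1]{CZ}. We include its proof. Lemma~\ref{lem:nsp} is the standard null space computation. Its extension to matrices through a singular value inequality follows Oymak, Mohan, Fazel and Hassibi \cite{OMFH}.

\subsection{Contributions}

\begin{itemize}
\item In \textbf{Section~\ref{sec:cones}}, we show that $R^\star$ has the smallest descent cone among convex functions, once vectors are identified with their sorted magnitudes and matrices with their singular values.
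\item In \textbf{Section~\ref{sec:rip}}, we deduce \eqref{eq:main1} and \eqref{eq:main2}, and prove the uniqueness statement. Coercivity is not needed for optimality. The proof covers non-symmetric matrices, an extension conjectured in \cite{TGV}. It also gives the optimality of the $\ell^1$-norm for the sharp RIP constant, which was left undecided there.
\item In \textbf{Section~\ref{sec:levels}}, which the main result does not use, we recover the theorems of \cite{TGV} on products of two models.
\end{itemize}
Table~\ref{tab} compares the two proofs. Beyond elementary linear algebra and convexity, our only external tool is Mirsky's inequality \eqref{eq:mirsky}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.5cm}|p{6.4cm}|p{5.6cm}|}
\hline
Step & In \cite{TGV} & Here\\ \hline
Comparing $R$ with $R^\star$ & Reduction to atomic norms, then four lower bounds (two measures, two models) & One inclusion (Proposition~\ref{prop:key})\\ \hline
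Value of $\dnec$ & Successive flattenings of a vector, a case distinction and a function study & A quadratic is maximized at a vertex of a cube (Lemma~\ref{lem:cube})\\ \hline
Value of $\dsuff$ & Exact formula for $\dsuff$, monotonicity properties of $\|\cdot\|_\Sigma$, and a theorem of \cite{TG} & The inequality $\|\cdot\|_\Sigma\ge\|\cdot\|$, and Lemma~\ref{lem:hull} again\\ \hline
\end{tabular}
\caption{The steps of the two proofs of \eqref{eq:main1}--\eqref{eq:main2}.}\label{tab}
\end{table}

\subsection{Notations}\label{sec:notations}

The space $\sH$ is $\bR^n$, the space of real symmetric $n\times n$ matrices, or $\bR^{n\times p}$ with $p\ge n$. Its Euclidean (Frobenius) norm is $\|\cdot\|$. A \emph{profile} is a vector of $\bR^n$ with non-negative, non-increasing entries. The profile $\sigma(z)$ of $z\in\sH$ lists the absolute values of its entries if $z$ is a vector, and its singular values if $z$ is a matrix. We denote $\Sigma_r$ the set of $z$ whose profile has at most $r$ nonzero entries. Until Section~\ref{sec:levels}, we fix $1\le k<n/2$, so that
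\[
\Sigma=\Sigma_k,\qquad \Sigma-\Sigma=\Sigma_{2k},\qquad R^\star(z)=\|\sigma(z)\|_1 .
\]
We always split a profile as $s=u+v$, with \emph{head} $u=(s_1,\dots,s_k,0,\dots,0)$ and \emph{tail} $v=s-u$. The group of signed permutations of $\bR^n$ is $G$.

A \emph{frame} is a linear map $E:\bR^n\to\sH$ such that $\sigma(Ea)=\sigma(a)$ for all $a$. Every $z\in\sH$ equals $E\sigma(z)$ for some frame $E$. In the three cases, take respectively a signed permutation, the map $a\mapsto U\,\mathrm{diag}(\pm a_1,\dots,\pm a_n)U^T$ given by an eigendecomposition, and the map $a\mapsto U\,\mathrm{diag}(a)V^T$ given by a singular value decomposition.

Mirsky's inequality \cite{Mirsky}, which covers vectors by viewing them as diagonal matrices, states that
\begin{equation}\label{eq:mirsky}
\|\sigma(x)-\sigma(z)\|_q\le\|\sigma(x-z)\|_q\qquad (x,z\in\sH,\ q\in\{1,2\}).
\end{equation}
For $q=2$ it says $\langle x,z\rangle\le\langle\sigma(x),\sigma(z)\rangle$. With the Cauchy--Schwarz inequality, and a truncation of $z$ for the equality case, this gives
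\begin{equation}\label{eq:best}
\max_{x\in\Sigma_r,\ \|x\|=1}\langle x,z\rangle^2=\sum_{j\le r}\sigma_j(z)^2 .
\end{equation}

\section{Descent cones of convex regularizers}\label{sec:cones}

In this section we compare the descent cone of an arbitrary convex function with that of $R^\star$, without reference to a compliance measure.

\begin{definition}[Descent cone]
For $R:\sH\to\bR$, let
\[
\sT_R(\Sigma):=\{\gamma z:\ \gamma\in\bR,\ z\in\sH,\ R(x+z)\le R(x)\text{ for some }x\in\Sigma\}.
\]
\end{definition}
Problem \eqref{eq:min} has the unique solution $x_0$ for all $x_0\in\Sigma$ exactly when $\ker M\cap\sT_R(\Sigma)=\{0\}$. The comparison goes through the cone of profiles
\[
K:=\{s=u+v:\ \|v\|_1\le\|u\|_1\}.
\]

\begin{lemma}[Descent directions of $R^\star$]\label{lem:nsp}
If $z\in\sT_{R^\star}(\Sigma)$, then $\sigma(z)\in K$.
\end{lemma}
\begin{proof}
Let $x\in\Sigma$, $z\in\sH$ and $\sigma(z)=u+v$. By \eqref{eq:mirsky} applied to $x$ and $-z$,
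\begin{equation}\label{eq:nsp}
R^\star(x+z)\ge\|\sigma(x)-u\|_1+\|v\|_1\ge R^\star(x)-\|u\|_1+\|v\|_1 .
\end{equation}
Hence $R^\star(x+z)\le R^\star(x)$ implies $\sigma(\gamma z)=|\gamma|\sigma(z)\in K$ for all $\gamma\in\bR$.
\end{proof}

\begin{lemma}[The tail is an average of rearranged heads]\label{lem:hull}
If $u+v\in K$, then $v\in\conv(Gu)$.
\end{lemma}
\begin{proof}
Let $c\in\bR^n$ and $t=\sigma_k(c)$. Since $\|v\|_\infty\le u_j$ for $j\le k$, and $\|v\|_1\le\|u\|_1$,
\[
\langle c,v\rangle\le\sum_{j=1}^n(|c_j|-t)_+\,v_j+t\|v\|_1
\le\sum_{j=1}^k(\sigma_j(c)-t)\,u_j+t\|u\|_1=\langle\sigma(c),u\rangle .
\]
The right side is $\langle c,gu\rangle$ for some $g\in G$. So no linear form strictly separates $v$ from $\conv(Gu)$.
\end{proof}

\begin{proposition}[Minimality of the descent cone of $R^\star$]\label{prop:key}
For every convex $R:\sH\to\bR$,
\[
\sigma\big(\sT_{R^\star}(\Sigma)\big)=K\subseteq\sigma\big(\sT_R(\Sigma)\big).
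\]
\end{proposition}
\begin{proof}
Let $s=u+v\in K$. Fix a frame $E$ and choose $g\in G$ maximizing $R(Egu)$. By Lemma~\ref{lem:hull}, $gv\in\conv(Gu)$, so convexity gives
\[
R(Egv)\le R(Egu).
\]
As $Egu\in\Sigma$, the difference $Eg(v-u)$ lies in $\sT_R(\Sigma)$, and its profile is $s$. This proves the inclusion. Taking $R=R^\star$ and using Lemma~\ref{lem:nsp} gives the equality.
\end{proof}

\section{Optimality for compliance measures based on the RIP}\label{sec:rip}

We first recall the measures studied in \cite{TGV}. The RIP constant of a linear map $M$ is
\[
\delta_\Sigma(M):=\sup_{x\in\Sigma-\Sigma,\ \|x\|=1}\big|\|Mx\|^2-1\big|.
\]
The atomic norm of a set $\sA$ is $\|x\|_\sA:=\inf\{t\ge0:x\in t\,\overline{\conv}(\sA)\}$. We write $\|\cdot\|_\Sigma$ when $\sA$ is the set of unit vectors of $\Sigma$. Then $\overline{\conv}(\sA)$ lies in the Euclidean unit ball, so $\|\cdot\|_\Sigma\ge\|\cdot\|$. The orthogonal projection onto $\bR z$ is $\Pi_z$.

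\begin{definition}[Necessary and sufficient RIP constants]\label{def:comp}
For $R:\sH\to\bR$, let
\[
\dnec(R):=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\ \inf_{\lambda>0}\delta_\Sigma\big(\lambda(I-\Pi_z)\big),\qquad
\dsuff(R):=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\ \sup_{x\in\Sigma\setminus\{0\}}d(x,z),
\]
where
\[
d(x,z):=\frac{-\langle x,z\rangle}{\|x\|\sqrt{\|x+z\|_\Sigma^2-\|x\|^2-2\langle x,z\rangle}} .
\]
\end{definition}

\begin{remark}
The rescaling by $\lambda$ is implicit in \cite{TGV}, where $\dnec$ is evaluated through the scale-invariant restricted conditioning. If one fixes $\lambda=1$, then $1+2B_\Sigma(R)$ becomes $1+B_\Sigma(R)$ in Lemma~\ref{lem:B}, and the optimal regularizers are unchanged.
\end{remark}

\subsection{The compliance measure based on necessary conditions}

\begin{lemma}[Expression of $\dnec$, as in \cite{TGV}]\label{lem:B}
We have $\dnec(R)=(1+2B_\Sigma(R))^{-1}$, where
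\[
B_\Sigma(R):=\sup_{z\in\sT_R(\Sigma)\setminus\{0\}}b(\sigma(z)),\qquad
b(s):=\frac{\sum_{j>2k}s_j^2}{\sum_{j\le2k}s_j^2}.
\]
\end{lemma}
\begin{proof}
On unit vectors $x\in\Sigma_{2k}$, consider $\|(I-\Pi_z)x\|^2=1-\langle x,z\rangle^2/\|z\|^2$. Its maximum is $1$, because $\Sigma_{2k}$ contains a plane and hence a unit vector orthogonal to $z$. By \eqref{eq:best}, its minimum is $\mu=b/(1+b)$, where $b=b(\sigma(z))$. So $\delta_\Sigma(\lambda(I-\Pi_z))=\max(\lambda^2-1,\,1-\lambda^2\mu)$, whose least value is $(1-\mu)/(1+\mu)=(1+2b)^{-1}$.
\end{proof}

With Proposition~\ref{prop:key}, this already shows that $R^\star$ is optimal. The next lemma gives the optimal value. For $0<\nu\le1$, set
\[
f_\nu(t):=\frac{t}{\nu(1+t)^2+1},\qquad B_{k,n}(\nu):=\max_{L\in\{1,\dots,n-2k\}}f_\nu(L/k).
\]
Only $\nu=1$, for which $B_{k,n}(1)=B^\star_{k,n}$, is needed in this section.

\begin{lemma}[Energy beyond the first $2k$ entries]\label{lem:cube}
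Every profile $s=u+v$ satisfies
\[
\sum_{j>2k}s_j^2\le B_{k,n}(\nu)\Big(\frac\nu k\|v\|_1^2+\sum_{k<j\le2k}s_j^2\Big).
\]
\end{lemma}
\begin{proof}
Write $B=B_{k,n}(\nu)$. If $s_{2k}=0$, the left side vanishes. Otherwise, scale so that $s_{2k}=1$. Then $s_j\ge1$ for $j\le2k$, and $y=(s_{2k+1},\dots,s_n)$ lies in $[0,1]^{n-2k}$. It is enough to show that, on this cube,
\[
\varphi(y):=\sum_jy_j^2-B\Big(\frac\nu k\big(k+\sum_jy_j\big)^2+k\Big)\le0 .
\]
The coefficient of $y_j^2$ is $1-\nu B/k$, which is non-negative since $\nu f_\nu(t)\le t/(1+t)^2\le1$. Thus $\varphi$ is convex in each variable separately, and attains its maximum at a vertex. At a vertex with $L$ ones, $\varphi=L-kB(\nu(1+L/k)^2+1)\le0$ by definition of $B$.
\end{proof}

\begin{theorem}[Optimality of the $\ell^1$-norm and the nuclear norm for $\dnec$]\label{th:nec}
For every convex $R:\sH\to\bR$,
\[
\dnec(R)\le\dnec(R^\star)=(1+2B^\star_{k,n})^{-1}.
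\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:key}, $B_\Sigma(R)\ge B_\Sigma(R^\star)=\sup_{s\in K\setminus\{0\}}b(s)$. On $K$ we have $\|v\|_1^2/k\le\|u\|_1^2/k\le\|u\|^2$, so Lemma~\ref{lem:cube} with $\nu=1$ gives $b(s)\le B^\star_{k,n}$. For $1\le L\le n-2k$, the profile
\[
s=(\underbrace{1+L/k,\dots,1+L/k}_{k},\underbrace{1,\dots,1}_{k+L},0,\dots,0)
\]
lies in $K$ and has $b(s)=f_1(L/k)$. Hence $B_\Sigma(R^\star)=B^\star_{k,n}$, and Lemma~\ref{lem:B} concludes.
\end{proof}

\subsection{The compliance measure based on sufficient conditions}

\begin{theorem}[Optimality of the $\ell^1$-norm and the nuclear norm for $\dsuff$]\label{th:suff}
For every convex $R:\sH\to\bR$,
\[
\dsuff(R)\le\dsuff(R^\star)=1/\sqrt2 .
\]
\end{theorem}
\begin{proof}
Since $\|x+z\|_\Sigma\ge\|x+z\|$, the square root in $d(x,z)$ is at least $\|z\|$. By \eqref{eq:best}, for $z\ne0$,
\begin{equation}\label{eq:dupper}
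\sup_{x\in\Sigma\setminus\{0\}}d(x,z)\le\frac{\|u\|}{\|s\|},\qquad\text{where }\sigma(z)=s=u+v .
\end{equation}
The profile made of $2k$ ones followed by zeros lies in $K$, hence in $\sigma(\sT_R(\Sigma))$ by Proposition~\ref{prop:key}. So $\dsuff(R)\le1/\sqrt2$ for every convex $R$, including $R^\star$.

Conversely, let $z\in\sT_{R^\star}(\Sigma)\setminus\{0\}$. Write $z=E(u+v)$ with $E$ a frame and $u+v\in K$, and take $x=-Eu$. By Lemma~\ref{lem:hull}, $x+z=Ev$ is a convex combination of the elements $Egu$, $g\in G$. These belong to $\Sigma$ and have norm $\|x\|$, so $\|x+z\|_\Sigma\le\|x\|$. As $-\langle x,z\rangle=\|x\|^2$, we have
\begin{equation}\label{eq:dhead}
d(x,z)=\frac{\|x\|}{\sqrt{\|x+z\|_\Sigma^2+\|x\|^2}},
\end{equation}
which is at least $1/\sqrt2$.
\end{proof}

Since $R^\star\in\sC$, Theorems~\ref{th:nec} and~\ref{th:suff} contain \eqref{eq:main1} and \eqref{eq:main2}.

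\subsection{Uniqueness for 1-sparse vectors}

As in \cite{TGV}, let $\sC_\Sigma$ be the set of positively homogeneous functions in $\sC$ of the form $\|\cdot\|_\sA$ with $\sA\subset\Sigma$.

\begin{theorem}[Uniqueness of the $\ell^1$-norm]\label{th:unique}
Let $\sH=\bR^n$, $n\ge3$ and $k=1$. For each of $\dnec$ and $\dsuff$, the maximizers in $\sC_\Sigma$ are exactly the functions $\lambda\|\cdot\|_1$, $\lambda>0$.
\end{theorem}
\begin{proof}
These functions belong to $\sC_\Sigma$ and have the descent cone of $R^\star$, so they are maximizers. Now let $R=\|\cdot\|_\sA\in\sC_\Sigma$, and let $P=\{\pm e_1,\dots,\pm e_n\}$ be the signed canonical basis.

Suppose $R$ is constant on $P$, with value $\lambda$. Coercivity gives $\lambda>0$ and sublinearity gives $R\le\lambda\|\cdot\|_1$. Each $a\in\sA$ is $1$-sparse, so $\lambda\|a\|_1=R(a)\le1$. Thus $\overline{\conv}(\sA)$ lies in the unit ball of $\lambda\|\cdot\|_1$, which gives the reverse inequality. So $R=\lambda\|\cdot\|_1$.

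Suppose $R$ is not constant on $P$. The graph on $P$ that joins orthogonal vectors is connected, so there are orthogonal $p,q\in P$ with $R(q)<R(p)=\max_PR$. Take $r\in P$ orthogonal to both. For small $\epsilon\in(0,1)$, sublinearity gives
\[
R(q+r)\le R((2-\epsilon)p),\qquad R(q+\epsilon r)\le R(p).
\]
So $\sT_R(\Sigma)$ contains vectors with profiles $(2-\epsilon,1,1,0,\dots)$ and $(1,1,\epsilon,0,\dots)$. The first gives $B_\Sigma(R)\ge((2-\epsilon)^2+1)^{-1}>1/5$, whereas $B^\star_{1,n}=1/5$ because $(1+L)^2+1-5L=(L-1)(L-2)\ge0$ for integers $L$. By \eqref{eq:dupper}, the second gives $\dsuff(R)\le(2+\epsilon^2)^{-1/2}<1/\sqrt2$. So $R$ maximizes neither measure.
\end{proof}

This completes the proof of the main result of \cite{TGV}.

\subsection{Discussion}

In \cite{TGV}, the two measures above serve as computable bounds on the sharp RIP constant
\[
\dsharp(R):=\inf\{\delta_\Sigma(M):\ \ker M\cap\sT_R(\Sigma)\ne\{0\}\}.
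\]
The gap between them leaves the optimality of $R^\star$ for $\dsharp$ undecided \cite[Section 3.4]{TGV}. Proposition~\ref{prop:key} needs no formula for the measure, and applies to it directly.

\begin{corollary}[Optimality for $\dsharp$]\label{cor:sharp}
If $\sH=\bR^n$ or $\sH=\bR^{n\times p}$, then $\dsharp(R)\le\dsharp(R^\star)$ for every convex $R:\sH\to\bR$.
\end{corollary}
\begin{proof}
Let $z\in\ker M\cap\sT_{R^\star}(\Sigma)$ be nonzero, and take $z'\in\sT_R(\Sigma)$ with the same profile. Then $z=Fz'$, where $F$ is a signed permutation, or a map $x\mapsto UxV^T$ with $U,V$ orthogonal. As $F$ is an isometry preserving $\Sigma$, we have $\delta_\Sigma(MF)=\delta_\Sigma(M)$. Since $z'\in\ker(MF)$, we get $\dsharp(R)\le\delta_\Sigma(M)$. Take the infimum over $M$.
\end{proof}

\section{Sparsity in levels and sparse plus low-rank models}\label{sec:levels}

Let $\sH=\sH_1\times\sH_2$ and $\Sigma=\Sigma_{k_1}\times\Sigma_{k_2}$, where each $\sH_i$ is one of the spaces of Section~\ref{sec:notations}, with profiles of length $n_i$. Two spaces of vectors give sparsity in two levels. One space of vectors and one of matrices give the sparse plus low-rank model. For $w\in\bR_+^2\setminus\{0\}$, set
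\[
\|(z_1,z_2)\|_w:=w_1R^\star(z_1)+w_2R^\star(z_2),\qquad
\nu_i:=\frac{k_iw_i^2}{k_1w_1^2+k_2w_2^2},
\]
and let $w^0:=(1/\sqrt{k_1},1/\sqrt{k_2})$. The two theorems below gather the results of \cite[Section 4]{TGV}. The upper bound behind the first comes from adding two copies of Lemma~\ref{lem:cube}, which replaces the joint optimization over both levels carried out there.

\begin{theorem}[Optimal weights for $\dnec$]\label{th:levels}
Let $k_i\ge2$ and $n_i\ge4k_i$. Set $\tilde a=2\sqrt3-3$, $J=[\tilde a,1-\tilde a]$ and
\[
h(\nu):=\max\big(B_{k_1,n_1}(\nu),B_{k_2,n_2}(1-\nu)\big).
\]
Then $w$ maximizes $\dnec(\|\cdot\|_w)$ if and only if $\nu_1\in\arg\min_Jh$, and the maximum is $(1+2\min_Jh)^{-1}$. For $\nu_1\in J$, the maximum defining $B_{k_i,n_i}(\nu_i)$ is attained by rounding $k_i\sqrt{1+1/\nu_i}$ up or down. Finally, the infimum of $\dnec(\|\cdot\|_{w^0})$ over all $k_i\ge1$ and $n_i\ge4k_i$ is $1/\sqrt3$.
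\end{theorem}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

\begin{theorem}[Sufficient RIP constant for the weights $w^0$]\label{th:levelsuff}
If $1\le k_i\le n_i$ for $i=1,2$, then $\dsuff(\|\cdot\|_{w^0})\ge1/\sqrt3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:suff}.
\end{proof}

\section{Discussion and future work}

Proposition~\ref{prop:key} shows that $R^\star$ maximizes every compliance measure that is the infimum, over the nonzero descent directions, of a function of the profile. It says nothing about measures based on the volume of the descent cone, since it provides only one descent direction per profile.

We have not proved Corollary~\ref{cor:sharp} for symmetric matrices. There, two matrices with the same profile may have eigenvalues of different signs, and need not be related by an isometry preserving $\Sigma$. We also leave aside the question, raised in \cite{TGV}, of uniqueness for a fixed $k\ge2$.

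\appendix
\section{Appendices}

These appendices contain the proofs for Section~\ref{sec:levels}.

\subsection{Properties of product models}

For $z=(z_1,z_2)$, write $z_i=E_i(u_i+v_i)$, where $E_i$ is a frame and $u_i,v_i$ now denote the head (first $k_i$ entries) and the tail of $\sigma(z_i)$. Then
\begin{equation}\label{eq:prodcone}
z\in\sT_{\|\cdot\|_w}(\Sigma)\iff\sum_iw_i\|v_i\|_1\le\sum_iw_i\|u_i\|_1 .
\end{equation}
The direct implication is a weighted sum of two copies of \eqref{eq:nsp}, which holds for any $k\le n$. For the converse, take $x=-(E_1u_1,E_2u_2)$ in the definition of the descent cone.

By \eqref{eq:best} in each factor and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:prodbest}
\max_{x\in\Sigma_{r_1}\times\Sigma_{r_2},\ \|x\|=1}\langle x,z\rangle^2=\sum_i\sum_{j\le r_i}\sigma_j(z_i)^2 .
\end{equation}
The proof of Lemma~\ref{lem:B} therefore gives $\dnec(\|\cdot\|_w)=(1+2B(w))^{-1}$, where $B(w)$ is the supremum, over nonzero $z$ satisfying \eqref{eq:prodcone}, of
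\[
b(z):=\frac{\sum_i\sum_{j>2k_i}\sigma_j(z_i)^2}{\sum_i\sum_{j\le2k_i}\sigma_j(z_i)^2}.
\]

\subsection{Proof of Theorem~\ref{th:levels}}\label{app:nec}

The split at $\tilde a$ and the test vectors below correspond to those of \cite{TGV}. Scale $w$ so that $\nu_i=k_iw_i^2$, and set $b_0=(\sqrt3-1)/2$. The derivative of $f_\nu$ has the sign of $1+\nu-\nu t^2$. So $f_\nu$ increases up to $t_\nu=\sqrt{1+1/\nu}$ and then decreases. In particular, $h(1/2)\le f_{1/2}(\sqrt3)=b_0$. For $\nu\in J$ we have $1<t_\nu<2$, so both roundings of $k_it_\nu$ lie in $\{1,\dots,n_i-2k_i\}$. This proves the claim on rounding.

\medskip\noindent\textbf{Step 1: $B(w)\le h(\nu_1)$ if $\nu_1\in J$.}
By \eqref{eq:prodcone} and the Cauchy--Schwarz inequality,
\[
\sum_i\frac{\nu_i}{k_i}\|v_i\|_1^2=\sum_iw_i^2\|v_i\|_1^2\le\Big(\sum_iw_i\|u_i\|_1\Big)^2\le\Big(\sum_i\sqrt{\nu_i}\,\|u_i\|\Big)^2\le\sum_i\|u_i\|^2 .
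\]
Apply Lemma~\ref{lem:cube} to $\sigma(z_i)$ with parameter $\nu_i$, and sum over $i$. This gives $b(z)\le h(\nu_1)$. This step only needs $k_i\ge1$.

\medskip\noindent\textbf{Step 2: $B(w)\ge h(\nu_1)$ if $\nu_1\in J$.}
Let $\{i,i'\}=\{1,2\}$ and let $L$ be a rounding of $k_it_{\nu_i}$ attaining $B_{k_i,n_i}(\nu_i)$. Set $\tau=w_i(k_i+L)$. Since $k_i\ge2$, we have $L/k_i\ge t_{\nu_i}-1/2$. Since $\nu_i\ge\tilde a>0.46$, it follows that
\[
\tau w_i=\nu_i(1+L/k_i)\ge\nu_i/2+\sqrt{\nu_i^2+\nu_i}>1 .
\]
We may thus choose $z$ with
\[
\sigma(z_i)=(\underbrace{\tau w_i,\dots,\tau w_i}_{k_i},\underbrace{1,\dots,1}_{k_i+L},0,\dots,0),\qquad
\sigma(z_{i'})=(\underbrace{\tau w_{i'},\dots,\tau w_{i'}}_{k_{i'}},0,\dots,0).
\]
Both sides of the inequality in \eqref{eq:prodcone} equal $\tau$, and $b(z)=L/(\tau^2+k_i)=f_{\nu_i}(L/k_i)=B_{k_i,n_i}(\nu_i)$.

\medskip\noindent\textbf{Step 3: $B(w)>b_0$ if $\nu_1\notin J$.}
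Choose $i$ with $\nu_i<\tilde a$. Let $\sigma(z_i)$ have $4k_i$ entries equal to $1$, and let $\sigma(z_{i'})$ have $k_{i'}$ entries equal to $2k_iw_i/(k_{i'}w_{i'})$, all other entries being zero. Both sides of the inequality in \eqref{eq:prodcone} equal $3k_iw_i$, and
\[
b(z)=\frac{2k_i}{2k_i+4k_i\nu_i/\nu_{i'}}=\frac{1-\nu_i}{1+\nu_i}>\frac{1-\tilde a}{1+\tilde a}=b_0 .
\]

The function $h$ is continuous on $J$ and $h(1/2)\le b_0$, so the three steps identify the optimal weights and the optimal value. For $w^0$ we have $\nu_1=1/2$. Step 1 gives $B(w^0)\le b_0$ for all $k_i\ge1$, and Step 2 gives $B(w^0)\to f_{1/2}(\sqrt3)=b_0$ as $k_1,k_2\to\infty$. The last claim follows from $1+2b_0=\sqrt3$. \qed

\subsection{Proof of Theorem~\ref{th:levelsuff}}\label{app:suff}

Let $z\ne0$ satisfy \eqref{eq:prodcone} for $w^0$, and set
\[
x=-(E_1u_1,E_2u_2),\qquad A=\sum_i\frac{\|u_i\|_1}{\sqrt{k_i}}\le\sqrt2\,\|x\|,\qquad m_i=\frac A{\sqrt{k_i}}.
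\]
The numbers $\theta_{ij}=\sigma_j(v_i)/m_i$ lie in $[0,1]$, because $\|v_i\|_\infty\le\|u_i\|_1/k_i\le m_i$. By \eqref{eq:prodcone}, $\sum_j\theta_{ij}\le k_i$ and $\sum_{i,j}m_i^2\theta_{ij}\le A^2$. For every $c=(c_1,c_2)\in\sH$, inequality \eqref{eq:mirsky} with $q=2$ and the Cauchy--Schwarz inequality give
\[
\langle c,x+z\rangle\le\sum_{i,j}\theta_{ij}\,m_i\,\sigma_j(c_i)
\le A\Big(\sum_{i,j}\theta_{ij}\,\sigma_j(c_i)^2\Big)^{1/2}
\le A\Big(\sum_i\sum_{j\le k_i}\sigma_j(c_i)^2\Big)^{1/2}.
\]
By \eqref{eq:prodbest}, the right side is $A\max\{\langle c,y\rangle:y\in\Sigma,\ \|y\|=1\}$. By separation, $\|x+z\|_\Sigma\le A\le\sqrt2\,\|x\|$. Since $-\langle x,z\rangle=\|x\|^2$, identity \eqref{eq:dhead} applies and gives $d(x,z)\ge1/\sqrt3$. \qed

\end{document}
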